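\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hp}{\widehat p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Concave Utility Reinforcement Learning in Linear MDPs\\ Is No Harder than Plug-in Evaluation}
\author{Claude}
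\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave utility reinforcement learning (CURL) maximizes a concave function of a policy's occupancy measure. In linear MDPs, efficient algorithms are known only for special utilities, such as smooth and coordinate separable ones, and it has been unclear which utilities can be learned at all in a large state space. We show that one parameter governs the answer: the number $m(\epsilon)$ of independent states for which the utility of the empirical distribution has bias at most $\epsilon$. For \emph{every} $G$-Lipschitz concave utility, given only through a value oracle, our polynomial-time algorithm finds an $\tO(H\epsilon)$-optimal policy in any linear MDP of dimension $d$ and horizon $H$ from $\poly(d,H)\cdot\tO(m(\epsilon)+G^2/\epsilon^2)$ episodes. It needs no smoothness, separability, density model or policy class. Conversely, for \emph{every} Lipschitz concave utility of the state distribution, $\widetilde\Omega(m(\epsilon)\,\epsilon/G)$ episodes are necessary, up to a logarithmic change of accuracy, already when $d=H=2$. Such a utility is therefore learnable in polynomial time whenever it is learnable from polynomially many episodes. Finally, we extend the linear dependence on $m(\epsilon)$ to general function approximation, including low-rank MDPs with unknown features.
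\end{abstract}

\section{Introduction}

Exploration, imitation and fairness objectives are concave functions of the distribution of states and actions that a policy visits. Concave utility reinforcement learning (CURL) treats them together, and is well developed when states can be enumerated \citep{hazan,zahavy,tiapkin,moreno}. In a large state space, the occupancy measure cannot be learned. Existing guarantees therefore assume a model for it \citep{barakat,huang}, or restrict the utility to a function of a few expectations \citep{miryoosefi,li}.

Recently, \citet{lin} asked for provably efficient CURL with linear function approximation. In linear MDPs they obtain an $\tO(\epsilon^{-2})$ sample complexity, up to a projection error, for $L$-smooth utilities whose gradient coordinates each depend on a few occupancy coordinates. This excludes adversarial imitation, Wasserstein matching and max-min objectives. It covers entropy and KL divergence only after smoothing, with $L$ of order at least $|\cS|$, and the bound is quadratic in $L$. It was not known which of these restrictions are necessary. We therefore ask:
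\begin{center}
\textit{Which concave utilities can be learned with function approximation,\\ and can all of them be learned efficiently?}
\end{center}
Our answer is in terms of the \emph{plug-in sample size} $m(\epsilon)$, the number of independent states after which the utility of the empirical distribution has bias at most $\epsilon$. This number depends on the utility alone.

\paragraph{Contribution 1.} In Section~\ref{sec:single}, we solve CURL with a single step and an unknown state distribution. The empirical maximizer chooses actions only at sampled states, and there is no policy class through which it could generalize. We extend it to a new state by inserting that state into the sample. The resulting rule is good only in its mean, but logarithmically many rounds of averaging and localization remove its variance. In total, $\tO(m(\epsilon))$ samples suffice.

\paragraph{Contribution 2.} In Section~\ref{sec:linear}, we prove our main result: every $G$-Lipschitz concave utility can be optimized in linear MDPs in polynomial time from $\poly(d,H)\cdot\tO(m(\epsilon)+G^2/\epsilon^2)$ episodes. Up to the factor $\poly(d,H)$ and logarithms, this is the standard bias-plus-variance bound for evaluating one policy by its empirical occupancy. The main tool is a cutting plane that requires no uniform convergence. We pool states from several policies, compute a tangent to the utility without seeing which policy produced which state, and only then reveal these labels. Table~\ref{tab} lists some consequences.

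\paragraph{Contribution 3.} In Section~\ref{sec:lower}, we prove a lower bound that holds separately for each Lipschitz concave utility of the state distribution. It matches the dependence on $m$ up to logarithms and one factor $G/\epsilon$. For these utilities, linear MDPs thus have no gap between polynomial sample complexity and polynomial time. The bound also shows that maximum entropy exploration needs $|\cS|/\operatorname{polylog}|\cS|$ episodes even in dimension two.

\paragraph{Contribution 4.} In Section~\ref{sec:general}, we treat general function approximation, which \citet{lin} leave open. If a regression class contains all Bellman backups and the MDP has bounded coverability, the sample complexity remains linear in $m(\epsilon)$ and is polynomial in the other parameters.

\begin{table}[t]
\centering
\caption{Consequences of Theorem~\ref{thm:main}. The last column omits $\poly(d,H)$ and logarithms. Appendix~\ref{app:examples} gives the definitions and calculations.}\label{tab}
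\medskip
\begin{tabular}{lcc}
\toprule
Utility & Order of bound on $m(\epsilon)$ & Episodes\\
\midrule
$G$-Lipschitz and $L$-smooth, separable or not & $1+L/\epsilon$ & $G^2/\epsilon^2+L/\epsilon$\\
Minimum of $M$ expected rewards & $\log M/\epsilon^2$ & $\log M/\epsilon^2$\\
Adversarial imitation, pseudo-dimension $v$ & $v/\epsilon^2$ & $v/\epsilon^2$\\
Wasserstein imitation in $[0,1]^k$, fixed $k\ge3$ & $\epsilon^{-k}$ & $\epsilon^{-k}$\\
Shannon entropy, KL imitation & $|\cS|/\epsilon$ & $|\cS|/\epsilon+1/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the model and defines the plug-in sample size. Appendix~\ref{app:related} discusses further work and the origins of our tools.

\subsection{Finite-Horizon MDPs}

An MDP has a finite state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, a horizon $H\ge2$, an unknown initial distribution $\rho$, and unknown kernels $P_1,\dots,P_{H-1}$. A \emph{rule} is a map from $\cS$ to $\Delta(\cA)$, and a \emph{policy} is a sequence of $H$ rules. A \emph{mixture} draws one of finitely many policies at the start of an episode. For a policy or mixture $\pi$, let $d_h^\pi$ and $\mu_h^\pi$ be the laws of $s_h$ and $(s_h,a_h)$.

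For $p\in\Delta(\cS)$ and a rule $\pi$, write $(p\otimes\pi)(s,a)=p(s)\pi(a\mid s)$. The state marginal of $\nu\in\Delta(\cS\times\cA)$ is $\nu_\cS$. We write $\ip{g}{\nu}$ for the integral of $g$, $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and $\|\cdot\|$ for the Euclidean norm. The empirical distribution of $N$ independent draws from $p$ is $\hp_N$. Given a sample $s_1,\dots,s_{N-1}$, we denote by $\hp^{+s}$ the empirical distribution of $s_1,\dots,s_{N-1},s$.

\subsection{Concave Utility Reinforcement Learning}

The objective is $F(\mu^\pi)=\sum_{h=1}^Hf_h(\mu_h^\pi)$. We make one assumption on it throughout.

\begin{assumption}[Lipschitz Concave Utility]\label{asm}
Each $f_h\colon\Delta(\cS\times\cA)\to\R$ is concave and $G$-Lipschitz, meaning that $|f_h(\mu)-f_h(\nu)|\le G\TV(\mu,\nu)$ for all $\mu,\nu$.
\end{assumption}

\begin{definition}[Plug-in Sample Size]
For such a function $f$, let
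\[
b_f(N)=\sup_{p,\pi}\bigl\{f(p\otimes\pi)-\E f(\hp_N\otimes\pi)\bigr\},\qquad m_f(\epsilon)=\min\{N\ge1:b_f(N)\le\epsilon\},
\]
where the supremum is over distributions $p$ and rules $\pi$. We set $m(\epsilon)=\max_hm_{f_h}(\epsilon)$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $s_1,\dots,s_N$ be independent draws from $p$.
\begin{enumerate}
\item[(a)] For fixed weights $w\in\Delta([N])$, $\E f((\sum_iw_i\delta_{s_i})\otimes\pi)\le\E f(\hp_N\otimes\pi)\le f(p\otimes\pi)$. In particular, $b_f$ is nonnegative and nonincreasing.
\item[(b)] If $\Phi\colon\Delta(\cS)\to\R$ is $G$-Lipschitz, then $|\Phi(\hp_N)-\E\Phi(\hp_N)|\le G\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Permuting $w$ does not change the first expectation in (a), and the average of all permutations of $w$ is uniform. Both inequalities thus follow from Jensen's inequality. Part (b) is McDiarmid's inequality.
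\end{proof}

\subsection{Linear MDPs}

\begin{definition}[Linear MDP; \citealp{jin}]
There are a known map $\phi\colon\cS\times\cA\to\R^d$ and unknown maps $T_h\colon\cS\to\R^d$ such that $P_h(s'\mid s,a)=\phi(s,a)^\top T_h(s')$, $\|\phi(s,a)\|\le1$, and $\|\sum_sT_h(s)V(s)\|\le\sqrt d\,\|V\|_\infty$ for all $V$.
\end{definition}

Let $\omega_h^\pi=\ip{\phi}{\mu_h^\pi}$, and stack these vectors into $\omega^\pi\in\R^D$, where $D=dH$. Then $\|\omega^\pi\|\le\sqrt H$, and
\begin{equation}\label{eq:flow}
d_{h+1}^\pi(s)=T_h(s)^\top\omega_h^\pi,\qquad \sum\nolimits_s|T_h(s)^\top z|\le\sqrt d\,\|z\|\quad\text{for all }z\in\R^d.
\end{equation}

\subsection{Learning Objective}

Let $\pi^\star$ be an optimal policy, with value $F^\star$, occupancies $d_h^\star,\mu_h^\star$ and feature vector $\omega^\star$. A policy or mixture is $\epsilon$-optimal if its value is at least $F^\star-\epsilon$. The learner can only run episodes from $\rho$. It is given $G$, an accuracy $\epsilon\le G/2$, a confidence $\delta\le1/2$ and an integer $m\ge m(\epsilon)$.

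Running time counts arithmetic operations, evaluations of $\phi$, and evaluations of $f_h$ at distributions with explicitly listed support. The notation $\tO$ hides powers of logarithms of $d,H,|\cA|,G/\epsilon$ and $1/\delta$. In algorithms and proofs we rescale and shift so that $G=1$, $\epsilon\le1/2$, and each $f_h$ takes values in $[0,1]$.

\section{A Reduction to Single-Step Problems}\label{sec:single}

Once the feature expectations are fixed, the steps of a linear MDP can be optimized separately. Let $\Lambda=H\sqrt d$ and $G_1=1+2\Lambda$. For $x=(x_1,\dots,x_H)\in\R^D$, define
\[
f_h^x(\mu)=f_h(\mu)-\Lambda\|\ip{\phi}{\mu}-x_h\|,\qquad J_h^x(p)=\max_\pi f_h^x(p\otimes\pi).
\]
The function $f_h^x$ is concave and $G_1$-Lipschitz. So is $J_h^x$, which maximizes it over $\{\mu:\mu_\cS=p\}$. An average of $N$ independent vectors in the unit ball has expected distance at most $1/\sqrt N$ from its mean, so
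\begin{equation}\label{eq:penbias}
b_{f_h^x}(N)\le b_{f_h}(N)+\Lambda/\sqrt N.
\end{equation}

\begin{lemma}[Stitching]\label{lem:stitch}
For every mixture $\beta$, policy $\pi$ and $x\in\R^D$,
\[
F(\mu^\pi)\ge\sum\nolimits_hf_h^x(d_h^\beta\otimes\pi_h)-H\Lambda\|x-\omega^\beta\|.
\]
\end{lemma}
\begin{proof}
Let $\Delta_h=\|\ip{\phi}{d_h^\beta\otimes\pi_h}-\omega_h^\beta\|$, and let $q$ be the law of the successor of $(s,a)\sim d_h^\beta\otimes\pi_h$. Data processing gives $\TV(d_{h+1}^\pi,q)\le\TV(d_h^\pi,d_h^\beta)$, and \eqref{eq:flow} gives $\TV(q,d_{h+1}^\beta)\le\sqrt d\,\Delta_h$. As $d_1^\pi=d_1^\beta$, we obtain $\sum_h\TV(d_h^\pi,d_h^\beta)\le\Lambda\sum_h\Delta_h$. Hence $F(\mu^\pi)\ge\sum_h[f_h(d_h^\beta\otimes\pi_h)-\Lambda\Delta_h]$, and the triangle inequality finishes the proof.
\end{proof}

The single-step problem is to maximize $f(p\otimes\pi)$ over all rules $\pi$, given samples from $p$. Write $\|\pi-\pi'\|_p^2=\sum_sp(s)\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|^2$.

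\begin{algorithm}[ht]
\caption{Localized Insertion}\label{alg:li}
\begin{algorithmic}[1]
\State \textbf{Input:} a $G_1$-Lipschitz concave $f$, a sampler for $p$, batch size $N$.
\State Let $\ell=\lceil\log_2(G_1^2|\cA|/\epsilon^2)\rceil$, $\lambda_k=2^k\epsilon$, and let $\pi^0$ be uniform.
\For{$k=0,\dots,\ell-1$}
\State Let $\mathsf{Sol}_k(\hp)$ denote an $\epsilon$-maximizer of $f(\hp\otimes\pi)-\lambda_k\|\pi-\pi^k\|_{\hp}^2$ over rules on the support of $\hp$.
\State Draw $N-1$ fresh states from $p$, and define $\widetilde\pi(\cdot\mid s)=[\mathsf{Sol}_k(\hp^{+s})](\cdot\mid s)$ for all $s$.
\State Define $\widetilde\pi'$ in the same way from a second batch, and set $\pi^{k+1}=(\widetilde\pi+\widetilde\pi')/2$.
\EndFor
\State \Return $\pi^\ell$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:li}, the solver is deterministic and receives the support in a fixed order, so its output is a function of $\hp$. The ellipsoid method solves each program in polynomial time from function values \citep[Section~4.3]{gls}. We store the batches of round $k$ together with the values of $\pi^k$ on them. Evaluating $\pi^\ell$ at any state then takes $2\ell$ calls to the solver.

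\begin{lemma}[Single-Step CURL]\label{lem:single}
Algorithm~\ref{alg:li} uses fewer than $2\ell N$ samples, and
\[
\E f(p\otimes\pi^\ell)\ge\max_\pi f(p\otimes\pi)-\ell\,(b_f(N)+\epsilon)-3\epsilon.
\]
\end{lemma}
\begin{proof}
Let $W_k=\max_\pi\{f(p\otimes\pi)-\lambda_k\|\pi-\pi^k\|_p^2\}$. Then $W_0\ge\max_\pi f(p\otimes\pi)-2\epsilon$.

Condition on $\pi^k$. Put $\bar\pi=\E\widetilde\pi$ and $\widehat\pi=\mathsf{Sol}_k(\hp_N)$. An inserted state drawn from $p$ is exchangeable with the batch. Thus, for any function $\psi$,
\[
\E\sum\nolimits_sp(s)\,\psi(s,\widetilde\pi(\cdot\mid s))=\E\sum\nolimits_s\hp_N(s)\,\psi(s,\widehat\pi(\cdot\mid s)).
\]
In particular, $p\otimes\bar\pi=\E[\hp_N\otimes\widehat\pi]$ and $\E\|\widetilde\pi-\pi^k\|_p^2=\E\|\widehat\pi-\pi^k\|_{\hp_N}^2$. We apply Jensen's inequality and then compare $\widehat\pi$ with the maximizer in $W_k$:
\[
f(p\otimes\bar\pi)-\lambda_k\E\|\widetilde\pi-\pi^k\|_p^2\ge\E\bigl[f(\hp_N\otimes\widehat\pi)-\lambda_k\|\widehat\pi-\pi^k\|_{\hp_N}^2\bigr]\ge W_k-b_f(N)-\epsilon.
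\]
Averaging two independent copies halves the variance, so
\[
\E\|\pi^{k+1}-\bar\pi\|_p^2=\tfrac12\E\|\widetilde\pi-\bar\pi\|_p^2\le\tfrac12\E\|\widetilde\pi-\pi^k\|_p^2.
\]
This exactly offsets $\lambda_{k+1}=2\lambda_k$. Taking $\pi=\bar\pi$ in $W_{k+1}$ therefore gives $\E[W_{k+1}\mid\pi^k]\ge W_k-b_f(N)-\epsilon$.

Finally, $\TV(p\otimes\pi,p\otimes\pi^\ell)\le\sqrt{|\cA|}\,\|\pi-\pi^\ell\|_p$, and so
\[
W_\ell-f(p\otimes\pi^\ell)\le\max_{t\ge0}\bigl(G_1\sqrt{|\cA|}\,t-\lambda_\ell t^2\bigr)=\frac{G_1^2|\cA|}{4\lambda_\ell}\le\epsilon.\qedhere
\]
\end{proof}

\section{Cutting-Plane Optimization for CURL}\label{sec:linear}

It remains to find a mixture $\beta$ and a point $x\approx\omega^\beta$ for which $\sum_hJ_h^x(d_h^\beta)$ is nearly $F^\star$. We search for $x$ by the ellipsoid method. Its number of rounds is logarithmic in $1/\epsilon$, so each round can afford fresh data.

\subsection{Algorithm Design}

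For a sufficiently large absolute constant $c$, set
\[
C=3D^2,\quad\zeta=\frac{\epsilon}{G_1},\quad\xi=\frac{\zeta}{7C\sqrt d},\quad K=\Bigl\lceil cD^2\log\frac D\xi\Bigr\rceil,\quad\iota=c\log\frac{KD}{\delta},\quad N=\Bigl\lceil2Cm+\frac{C^2\iota}{\zeta^2}\Bigr\rceil.
\]

\paragraph{Probes.} Let $E=\{x+Mz:\|z\|\le1\}$ be the current ellipsoid. Its $2D$ \emph{probes} are $x^{\pm k}=x\pm Me_k/(2D)$ for $k\in[D]$. For $y=x+Mz$, define $c_{\pm k}(y)=\frac1{2D}\pm Dz_k$. These functions are affine in $y$, and for $y\in E$,
\begin{equation}\label{eq:coef}
\sum\nolimits_jc_j(y)=1,\qquad\sum\nolimits_jc_j(y)x^j=y,\qquad2D|c_j(y)|\le C.
\end{equation}
We use the shallow-cut update \citep[Section~3.3]{gls}. Given a halfspace whose boundary passes through the center or a probe, it computes an ellipsoid containing the intersection of that halfspace with $E$, of volume at most $e^{-\Omega(1/D)}\operatorname{vol}(E)$.

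\paragraph{Realizing a Probe.} The next lemma is a standard passage from optimization to separation. It is the only place where the algorithm explores. We prove it in Appendix~\ref{app:realize}.

\begin{lemma}[Realization]\label{lem:realize}
Given $x'\in\R^D$, a polynomial-time procedure uses $\poly(d,H)\cdot\tO(\xi^{-2})$ episodes and, with probability at least $1-e^{-\iota}$, returns one of the following:
\begin{enumerate}
\item[(a)] a mixture $\beta$ with $\|\omega^\beta-x'\|\le6\xi$;
\item[(b)] a vector $v$ with $\|v\|\le1$ and $v^\top x'\ge\max_\pi v^\top\omega^\pi+\xi$.
\end{enumerate}
\end{lemma}

\paragraph{Label-Blind Tangents.} Suppose that every probe $x^j$ is realized by a mixture $\beta^j$, and let $\beta$ be their uniform mixture. We run $N$ episodes. Episode $i$ draws a uniform label $j_i$, follows $\beta^{j_i}$, and visits $s_{i,1},\dots,s_{i,H}$. Let $\hp_h$ be the empirical distribution of the step-$h$ states, and let $U_h$ be its support. For $\|\theta\|\le\Lambda$ and $u\in[0,G_1]^{U_h}$, define the convex function
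\[
\Gamma_h(\theta,u)=\max_{\nu\in\Delta(U_h\times\cA)}\bigl\{f_h(\nu)+\theta^\top(\ip{\phi}{\nu}-x_h)-\ip{u}{\nu_\cS-\hp_h}\bigr\}.
\]
By the minimax theorem and the Lipschitz property of $f_h^x$,
\[
\min\Gamma_h=\max_\nu\bigl\{f_h^x(\nu)-G_1\TV(\nu_\cS,\hp_h)\bigr\}=J_h^x(\hp_h).
\]
Values of $\Gamma_h$ are obtained by concave maximization, so an $\epsilon$-minimizer $(\theta_h,u_h)$ can be found in polynomial time. We compute it deterministically from $\hp_h$ and $x$, \emph{without using the labels}. We then use the labels to form
\[
\mathsf L(y)=\sum_{h=1}^H\mathsf L_h(y),\qquad\mathsf L_h(y)=\frac1N\sum_{i=1}^N\bigl(2Dc_{j_i}(y)-1\bigr)u_h(s_{i,h})-\theta_h^\top(y_h-x_h).
\]
This function is affine and vanishes at $x$. The \emph{score} $\widehat J$ of the round is $\sum_hJ_h^x(\hp_h)$, computed to within $H\epsilon$.

\begin{algorithm}[ht]
\caption{Label-Blind Cutting Planes}\label{alg:main}
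\begin{algorithmic}[1]
\State Let $E$ be the ball of radius $\sqrt H+1$ around the origin of $\R^D$.
\For{$K$ rounds}
\State Apply Lemma~\ref{lem:realize} to each probe of $E$.
\If{some probe $x^j$ yields a vector $v$}
\State Update $E$ with the halfspace $\{y:v^\top y\le v^\top x^j\}$.
\Else
\State Run $N$ labeled episodes, compute $\mathsf L$, and record $(x,\beta,\widehat J)$.
\State If $\mathsf L\equiv0$, leave the loop. Otherwise update $E$ with $\{y:\mathsf L(y)\ge0\}$.
\EndIf
\EndFor
\State Take the record $(x,\beta,\widehat J)$ with the largest score.
\For{$h=1,\dots,H$}
\State Run Algorithm~\ref{alg:li} on $(f_h^x,d_h^\beta,N)$ independently $\lceil\iota\rceil$ times.
\State Draw $N$ fresh states from $d_h^\beta$, and let $\pi_h$ be the output that maximizes $f_h^x(\hp_N\otimes\pi_h)$.
\EndFor
\State \Return $\pi=(\pi_1,\dots,\pi_H)$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

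\begin{theorem}[CURL in Linear MDPs]\label{thm:main}
In any linear MDP and under Assumption~\ref{asm}, Algorithm~\ref{alg:main} uses
\[
\tO\bigl(d^4H^4m+\poly(d,H)\,G^2/\epsilon^2\bigr)
\]
episodes and, with probability at least $1-\delta$, returns a policy $\pi$ with
\[
F^\star-F(\mu^\pi)\le\cO\bigl(H\epsilon\log(dH|\cA|G/\epsilon)\bigr).
\]
Its running time, and the time to evaluate $\pi$ at any state, are $\poly(d,H,|\cA|,m,G/\epsilon,\log(1/\delta))$.
\end{theorem}

The state space enters only through $m$. For the utilities of \citet{lin}, Theorem~\ref{thm:main} recovers the $\epsilon^{-2}$ rate with no projection error, and replaces their term $L^2/\epsilon^2$ by $L/\epsilon$. Their algorithm has much smaller powers of $d$ and $H$ and also controls regret, whereas ours only guarantees the final policy.

\subsection{Proof of Theorem~\ref{thm:main}}

The tangent $u_h$ may overfit the sampled states arbitrarily, and we never evaluate it outside them. Instead, we find a sample from nearly $d_h^\star$ hidden among those states, and show that the labels measure the mean of $u_h$ on it.

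\begin{lemma}[Validity of the Cut]\label{lem:cut}
Consider a round in which $\|\omega^{\beta^j}-x^j\|\le6\xi$ for all $j$. Fix $y\in E$ with $\|y-\omega^\star\|\le\xi$ before the $N$ episodes are run. For an absolute constant $c_0$, with probability at least $1-\cO(H)e^{-\Omega(\iota)}$,
\[
F^\star\le\widehat J+\mathsf L(y)+c_0H\epsilon.
\]
\end{lemma}
\begin{proof}
Fix $h$, and abbreviate $p=d_h^\beta$, $s_i=s_{i,h}$ and $u=u_h$. By Hoeffding's inequality and the choice of $N$, an average of $N$ independent terms of size $\cO(C)$ is within $\cO(\zeta)$ of its mean, except with probability $\cO(e^{-\Omega(\iota)})$. We use a constant number of such concentration events.

\emph{Step 1: a dominated proxy for $d_h^\star$.} Consider the signed measure $r=\sum_jc_j(y)d_h^{\beta^j}$. By \eqref{eq:coef}, it has total mass one and $|r|\le Cp$ pointwise. If $h=1$, then $r=d_h^\star$. Otherwise \eqref{eq:flow} and \eqref{eq:coef} give
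\[
\|r-d_h^\star\|_1\le\sqrt d\,\Bigl\|\sum\nolimits_jc_j(y)\omega_{h-1}^{\beta^j}-\omega_{h-1}^\star\Bigr\|\le\sqrt d\,(6C\xi+\xi)\le\zeta.
\]
Hence the negative part of $r$ has mass at most $\zeta$. Let $q=r_+/\|r_+\|_1$. Since $\|r_+\|_1\in[1,1+\zeta]$,
\[
q\le Cp,\qquad\|q-r\|_1\le2\zeta,\qquad\|q-d_h^\star\|_1\le3\zeta.
\]

\emph{Step 2: the hidden sample.} For the analysis only, put each index $i$ into a set $I$ with probability $q(s_i)/(Cp(s_i))$, using independent coins. Then $|I|$ is binomial with parameters $N$ and $1/C$. Given $I$, the states $(s_i)_{i\in I}$ are independent draws from $q$. By Hoeffding's inequality,
\begin{equation}\label{eq:size}
\bigl|C|I|/N-1\bigr|\le\zeta,\qquad\text{and hence}\qquad|I|\ge N/(2C)\ge\max\{m,\iota/\zeta^2\}.
\end{equation}
Let $\widehat q$ be the empirical distribution of these states, and let $\nu=\widehat q\otimes\pi_h^\star$. We have $b_{f_h}(|I|)\le\epsilon$. Applying Lemma~\ref{lem:basic}(b) to the utility and to the norm of the feature error gives
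\begin{equation}\label{eq:hidden}
f_h(\nu)\ge f_h(\mu_h^\star)-\cO(\epsilon),\qquad\|\ip{\phi}{\nu}-y_h\|=\cO(\zeta).
\end{equation}
The measure $\nu$ is supported on $U_h\times\cA$, so it is a candidate in the maximum defining $\Gamma_h(\theta_h,u)\le J_h^x(\hp_h)+\epsilon$. With \eqref{eq:hidden} and $\Lambda\zeta\le\epsilon$, this yields
\begin{equation}\label{eq:tangent}
f_h(\mu_h^\star)\le J_h^x(\hp_h)-\theta_h^\top(y_h-x_h)+\ip{u}{\widehat q-\hp_h}+\cO(\epsilon).
\end{equation}

\emph{Step 3: revealing the labels.} Condition on $s_1,\dots,s_N$ alone. This fixes $u$. The labels remain independent, with $\Pr[j_i=j\mid s_i]=d_h^{\beta^j}(s_i)/(2Dp(s_i))$. Therefore
\[
\E[2Dc_{j_i}(y)\mid s_i]=\frac{r(s_i)}{p(s_i)},\qquad\E[C\one\{i\in I\}\mid s_i]=\frac{q(s_i)}{p(s_i)}.
\]
Write $\approx$ for equality up to $\cO(G_1\zeta)=\cO(\epsilon)$. Since $0\le u\le G_1$,
\[
\frac1N\sum_i2Dc_{j_i}(y)u(s_i)\approx\frac1N\sum_i\frac{r(s_i)}{p(s_i)}u(s_i)\approx\frac1N\sum_i\frac{q(s_i)}{p(s_i)}u(s_i)\approx\frac CN\sum_{i\in I}u(s_i)\approx\ip{u}{\widehat q}.
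\]
The first and third steps use Hoeffding's inequality conditionally on the states. The error in the second is at most $G_1N^{-1}\sum_i|r-q|(s_i)/p(s_i)$. This average does not involve $u$, and its terms lie in $[0,2C]$ and have mean at most $2\zeta$, so Hoeffding's inequality applies unconditionally. The last step uses \eqref{eq:size}.

Substituting into \eqref{eq:tangent} gives $f_h(\mu_h^\star)\le J_h^x(\hp_h)+\mathsf L_h(y)+\cO(\epsilon)$. Summing over $h$ proves the lemma.
\end{proof}

\paragraph{The Good Event.} Let $Y=\{\omega^\star\pm\xi e_k:k\in[D]\}$. By a union bound, with probability at least $1-\delta/2$ the following hold in every round. All calls to Lemma~\ref{lem:realize} succeed. If a record is made, the conclusion of Lemma~\ref{lem:cut} holds for every $y\in Y\cap E$, and
\begin{equation}\label{eq:score}
\widehat J\le\sum\nolimits_hJ_h^x(d_h^\beta)+\cO(H\epsilon).
\end{equation}
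Here \eqref{eq:score} follows from Jensen's inequality and Lemma~\ref{lem:basic}(b), as $J_h^x$ is concave and $G_1$-Lipschitz.

\paragraph{Some Round Has a High Score.} Suppose that no record has $\widehat J\ge F^\star-c_0H\epsilon$. We claim that $Y\subseteq E$ throughout. This holds initially. A cut from Lemma~\ref{lem:realize}(b) keeps every point within $\xi$ of $\omega^\star$. In a round with a record, Lemma~\ref{lem:cut} gives $\mathsf L(y)>0$ for all $y\in Y$, so the loop continues and the cut keeps $Y$.

The final ellipsoid thus contains the convex hull of $Y$, and with it a ball of radius $\xi/\sqrt D$. But its volume is at most $e^{-\Omega(K/D)}$ times the initial volume, which contradicts the choice of $K$. By \eqref{eq:score}, the selected record therefore satisfies
\begin{equation}\label{eq:found}
\sum\nolimits_hJ_h^x(d_h^\beta)\ge F^\star-\cO(H\epsilon),\qquad\|\omega^\beta-x\|\le6\xi.
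\end{equation}

\paragraph{Putting Everything Together.} By \eqref{eq:penbias}, $b_{f_h^x}(N)\le2\epsilon$. Lemma~\ref{lem:single} and Markov's inequality show that each run of Algorithm~\ref{alg:li} is within $\cO(\ell\epsilon)$ of $J_h^x(d_h^\beta)$ with probability at least $1/2$. By Lemma~\ref{lem:basic}, the fresh sample evaluates all runs to within $\cO(\epsilon)$. Hence, except with probability $\delta/2$,
\[
f_h^x(d_h^\beta\otimes\pi_h)\ge J_h^x(d_h^\beta)-\cO(\ell\epsilon)\qquad\text{for all }h.
\]
Lemma~\ref{lem:stitch} and \eqref{eq:found} now give $F(\mu^\pi)\ge F^\star-\cO(H\ell\epsilon)$, where $\ell=\cO(\log(dH|\cA|/\epsilon))$.

The cuts and the final loop use $KN+\tO(HN)=\tO(D^4m+\poly(d,H)/\epsilon^2)$ episodes. The at most $2DK$ calls to Lemma~\ref{lem:realize} use $\poly(d,H)\cdot\tO(\epsilon^{-2})$ more. Every convex program has polynomial dimension and range, which gives the time bound. \hfill$\square$

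\section{A Lower Bound for Every State Utility}\label{sec:lower}

We now show that the plug-in sample size cannot be avoided, even when exploration is trivial.

\subsection{Two-Action MDPs}

Fix any $G$-Lipschitz concave $f\colon\Delta(\cS)\to\R$, regarded as a utility of the state marginal. For $p_1,p_2\in\Delta(\cS)$, consider the MDP with $H=2$ in which action $a\in\{1,2\}$ leads to a state drawn from $p_a$. It is a linear MDP with $d=2$ and $\phi(s,a)=e_a$. We take $f_1=0$ and $f_2(\mu)=f(\mu_\cS)$. A policy that takes the first action with probability $\lambda$ has value $f(\lambda p_1+(1-\lambda)p_2)$.

\subsection{Sample Complexity}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\epsilon\le G/2$ and $\ell=\lceil\log_2(G/\epsilon)\rceil$. Suppose that an algorithm, which may be tailored to $f$ and have unlimited computation, uses at most $n\ge1$ episodes and is $\epsilon$-optimal with probability at least $2/3$ for all $p_1,p_2$. Then
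\[
m_f(14\ell\epsilon)\le\cO\Bigl(n\cdot\frac G\epsilon\,\ell^2\log\frac{2nG}\epsilon\Bigr).
\]
\end{theorem}

\begin{corollary}[Characterization]\label{cor}
For a sequence $(f^{(k)})$ of $1$-Lipschitz concave utilities of the state distribution, on state spaces of any size, the following are equivalent.
\begin{enumerate}
\item[(i)] In two-action MDPs, $f^{(k)}$ can be $\epsilon$-optimized from $\poly(k,1/\epsilon)$ episodes.
\item[(ii)] $m_{f^{(k)}}(\epsilon)\le\poly(k,1/\epsilon)$.
\item[(iii)] In all linear MDPs, every objective with $f_h\in\{0,f^{(k)}\}$ can be $\epsilon$-optimized with $\poly(k,d,H,|\cA|,1/\epsilon)$ episodes and time.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives (i)$\Rightarrow$(ii), Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate.
\end{proof}

For state entropy at constant accuracy, the two theorems determine the sample complexity as $|\cS|$, up to $\poly(d,H)$ and logarithms (Appendix~\ref{app:examples}). Some restriction such as that to state utilities is needed in Theorem~\ref{thm:lower}: a utility that depends on actions can be hard to evaluate while one action is always best.

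\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $p\in\Delta(\cS)$. We start from the moment-matching construction used in property estimation \citep{valiant,wu}. After a small perturbation, it makes $p$ indistinguishable from an empirical distribution. Appendix~\ref{app:moment} proves the form we need.

\begin{lemma}[Indistinguishable Actions]\label{lem:moment}
Let $r\ge1$, $k=\lceil\log_2(2r/\epsilon)\rceil$ and $m_0=11kr/\epsilon$. There are random finite measures $\Xi^\pm$ on $\cS$ with normalizations $p^\pm$, multisets $Y^\pm$ that given $\Xi^\pm$ are Poisson processes of intensity $r\Xi^\pm$, and a random distribution $\hp$, such that:
\begin{enumerate}
\item[(i)] $\Xi^+(\cS)\ge1$ and $\Pr[\Xi^-(\cS)<1/2]\le\epsilon$;
\item[(ii)] $\E\TV(p^+,p)\le\epsilon$ and $\E\TV(p^-,\hp)\le4\epsilon$;
\item[(iii)] $\hp$ is independent of $Y^-$, and has the law of $\hp_{\max\{Z,1\}}$ for an independent Poisson $Z$ of mean at most $m_0$;
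\item[(iv)] the laws of $Y^+$ and $Y^-$ are within $\epsilon$ in total variation.
\end{enumerate}
\end{lemma}

Indistinguishability alone does not defeat an optimizer. It can mix the two actions equally, and by concavity this may be almost as good as the better action. We show that if equal mixing is always good, then repeating it replaces $p$ by an empirical distribution at little cost.

\paragraph{Amplification.} The $\epsilon$-optimal values of $\lambda$ form an interval. The median of $\cO(\ell)$ runs thus fails with probability at most $\epsilon$, and has expected suboptimality at most $2\epsilon$. It uses $n_1=\cO(n\ell)$ episodes, and we may assume $n_1\ge\ell$. We apply Lemma~\ref{lem:moment} with $r=16n_1$, taking $(\Xi^+,Y^+)$ independent of $(\Xi^-,Y^-,\hp)$.

\paragraph{One Halving Step.} We claim that for every $t\in(0,1]$ and every nonnegative measure $B$ of mass $1-t$,
\begin{equation}\label{eq:halve}
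\E f\bigl(B+\tfrac t2\hp+\tfrac t2p\bigr)\ge f(B+tp)-12\epsilon.
\end{equation}
Assign $B+tp^+$ and $B+tp^-$ to the two actions in random order, and order each of $Y^\pm$ at random. To simulate an action, return the next point of its list with probability $t$, and otherwise draw from the normalization of $B$. If a list has fewer than $n_1$ points, output $1/2$ without running the algorithm. A Poisson variable of mean at least $8n_1$ is below $n_1$ with probability at most $e^{-3n_1}\le\epsilon$. By (i), some list is therefore short with probability at most $3\epsilon$. Otherwise the simulation is exact given $\Xi^\pm$.

Let $\lambda$ be the weight placed on $B+tp^+$. The expected suboptimality is at most $5\epsilon$, so (ii) gives
\[
\E f\bigl(B+t\lambda p^++t(1-\lambda)p^-\bigr)\ge\E f(B+tp^+)-5\epsilon\ge f(B+tp)-6\epsilon.
\]
Replacing $(p^+,p^-)$ by $(p,\hp)$ on the left costs at most $5\epsilon$. By (iii), $\lambda$ is independent of $\hp$, so replacing $\lambda$ by $\E\lambda$ cannot decrease the expectation. By (iv), the laws of $(Y^+,Y^-)$ and $(Y^-,Y^+)$ are within $2\epsilon$, which gives $|\E\lambda-\frac12|\le\epsilon$. This proves \eqref{eq:halve}.

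\paragraph{Putting Everything Together.} Let $\hp^{(1)},\dots,\hp^{(\ell)}$ be independent copies of $\hp$, and let $B_j=\sum_{i\le j}2^{-i}\hp^{(i)}$. Applying \eqref{eq:halve} with $B=B_j$ and $t=2^{-j}$ for $j=0,\dots,\ell-1$ yields $\E f(B_\ell+2^{-\ell}p)\ge f(p)-12\ell\epsilon$. As $2^{-\ell}\le\epsilon$, the distribution $\nu=B_\ell+2^{-\ell}\hp^{(\ell)}$ satisfies
\[
\E f(\nu)\ge f(p)-12\ell\epsilon-\epsilon.
\]
Given the sample sizes, $\nu$ puts fixed weights on independent draws from $p$. By Chebyshev's inequality, their number exceeds $m_1=\lceil3\ell m_0\rceil$ with probability at most $1/(\ell m_0)\le\epsilon$. Lemma~\ref{lem:basic}(a) then gives $\E f(\nu)\le\E f(\hp_{m_1})+\epsilon$. Since $p$ was arbitrary, $b_f(m_1)\le14\ell\epsilon$. Finally, $m_1=\cO(n\ell^2\epsilon^{-1}\log(2n/\epsilon))$. \hfill$\square$

\section{Extension to General Function Approximation}\label{sec:general}

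Without linear structure there is no low-dimensional space in which to cut. We use policy gradients instead, and apply the insertion idea of Section~\ref{sec:single} to tangents.

\subsection{Coverable MDPs}

\begin{assumption}[Completeness and Coverability]\label{asm:general}
A known class $\cU\subseteq[0,1]^{\cS\times\cA}$ contains $P_hV$ for all $h<H$ and $V\colon\cS\to[0,1]$. For each $r\in(0,1)$ it has a sup-norm $r$-net $\cU_r\subseteq\cU$ with $\log|\cU_r|\le d_\cU\log(2/r)$. Moreover, $\sum_s\max_\pi d_h^\pi(s)\le C_0$ for all $h$, with $C_0$ known.
\end{assumption}

These conditions follow \citet{wang} and \citet{xie}. No exploratory policy is supplied. They hold in a low-rank MDP whose unknown feature map belongs to a finite class $\Phi$, with $\cU$ the clipped linear functions and $d_\cU=\cO(\log|\Phi|+d\log2d)$. In that case $C_0=d$ works: choosing a maximum-volume basis among the feature vectors shows that every $P_h(\cdot\mid s,a)$ is dominated by the sum of at most $d$ fixed distributions.

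\subsection{Algorithm Design}

\paragraph{Regression.} For a mixture $\beta$ and $C\ge1$, let $B_h=\{s:\max_\pi d_h^\pi(s)\le Cd_h^\beta(s)\}$. Collect $n$ transitions by following $\beta$ to step $h$ and then acting uniformly. For $V\colon\cS\to[0,1]$ independent of these data, let $\widehat u$ be the least-squares fit of $V(s_{h+1})$ over $\cU_{1/n}$. By Hoeffding's inequality, its mean squared distance from $P_hV$ is $\cO(\sqrt{\log(2|\cU_{1/n}|/\delta)/n})$ with probability at least $1-\delta$. On $B_h\times\cA$, every $\mu_h^\pi$ is at most $C|\cA|$ times the data distribution. By Cauchy--Schwarz, $n=\poly(C,|\cA|,d_\cU,1/\kappa,\log(1/\delta))$ therefore gives
\begin{equation}\label{eq:reg}
\max_\pi\E_\pi\bigl[\one\{s_h\in B_h\}\,|\widehat u-P_hV|(s_h,a_h)\bigr]\le\kappa.
\end{equation}

\paragraph{Policy Cover.} The following lemma, proved in Appendix~\ref{app:cover}, makes the complements of the sets $B_h$ negligible.

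\begin{lemma}[Policy Cover]\label{lem:cover}
Under Assumption~\ref{asm:general} and for $\zeta\in(0,1)$, $\poly(C_0,d_\cU,|\cA|,H,1/\zeta,\log(1/\delta))$ episodes suffice to find, with probability at least $1-\delta$, a mixture $\beta$ and a number $C\le\poly(C_0,|\cA|,H,1/\zeta)$ such that $d_h^\pi(\cS\setminus B_h)\le\zeta$ for all $\pi$ and $h$.
\end{lemma}

\paragraph{Pseudo-Reward Estimation.} For each $\mu$, the minimax theorem gives
\[
\min_{u\in[0,1]^{\cS\times\cA}}\max_\nu\{f_h(\nu)-\ip{u}{\nu-\mu}\}=\max_\nu\{f_h(\nu)-\TV(\nu,\mu)\}=f_h(\mu).
\]
Shifting a minimizer by a constant, we fix a tangent $g_h[\mu]\in[-1,2]^{\cS\times\cA}$ with $\ip{g_h[\mu]}{\mu}=f_h(\mu)$ and $\ip{g_h[\mu]}{\nu}\ge f_h(\nu)$ for all $\nu$. Given $N-1$ draws from a distribution $p$ and a rule $\pi$, the \emph{inserted tangent} is
\begin{equation}\label{eq:reward}
R_h(s,a)=g_h[\hp^{+s}\otimes\pi](s,a).
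\end{equation}

\paragraph{Natural Policy Gradient.} Apply Lemma~\ref{lem:cover} with $\zeta=\epsilon/H$, and set
\[
\alpha=\frac{\epsilon}{2C},\quad N=1+\Bigl\lceil\frac{2m+8\log(1/\epsilon)}{\alpha}\Bigr\rceil,\quad K=\Bigl\lceil\frac{H^2\log(|\cA|/\delta)}{\epsilon^2}\Bigr\rceil,\quad\eta=\frac1H\sqrt{\frac{\log|\cA|}K}.
\]
Starting from the uniform policy $\pi_1$, iteration $k\in[K]$ uses fresh data as follows.
\begin{enumerate}
\item For each $h$, form $R_{k,h}$ by \eqref{eq:reward}, with $p=(1-\epsilon)d_h^{\pi_k}+\epsilon d_h^\beta$ and $\pi=\pi_{k,h}$.
\item For $h=H,\dots,1$, set $Q_{k,h}=R_{k,h}+\widehat u_{k,h}$ and $V_{k,h}(s)=\sum_a\pi_{k,h}(a\mid s)Q_{k,h}(s,a)$. Here $\widehat u_{k,H}=0$. For $h<H$, $\widehat u_{k,h}$ estimates $P_hV_{k,h+1}$ by \eqref{eq:reg} with $\kappa=\zeta$, after mapping the range $[-(H-h),2(H-h)]$ affinely to $[0,1]$ and back.
\item Set $\pi_{k+1,h}(a\mid s)\propto\pi_{k,h}(a\mid s)\exp(\eta Q_{k,h}(s,a))$.
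\end{enumerate}
The output is the uniform mixture of $\pi_1,\dots,\pi_K$.

\subsection{Sample Complexity}

\begin{theorem}[CURL with General Function Approximation]\label{thm:general}
Under Assumptions~\ref{asm} and~\ref{asm:general}, this algorithm uses $m\cdot\poly(C_0,d_\cU,|\cA|,H,G/\epsilon,\log(1/\delta))$ episodes and returns an $\cO(H\epsilon)$-optimal mixture with probability at least $1-\delta$.
\end{theorem}

Thus condition (ii) of Corollary~\ref{cor} also characterizes polynomial sample complexity in this larger class of MDPs. We make no claim about running time here, because the cover is found by enumerating a net of $\cU$.

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{lemma}[Inserted Tangents]\label{lem:insert}
Let $p,q\in\Delta(\cS)$ satisfy $p\ge\alpha q$, and let $\pi,\pi'$ be rules. With $N$ as above,
\[
\E\ip{R_h}{p\otimes\pi}\le f_h(p\otimes\pi),\qquad\E\ip{R_h}{q\otimes\pi'}\ge f_h(q\otimes\pi')-2\epsilon.
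\]
\end{lemma}
\begin{proof}
If the inserted state is drawn from $p$, all $N$ states are exchangeable. The first expectation then equals $\E\ip{g_h[\hp_N\otimes\pi]}{\hp_N\otimes\pi}=\E f_h(\hp_N\otimes\pi)\le f_h(p\otimes\pi)$.

For the second, draw the inserted state from $q$, and write $p=\alpha q+(1-\alpha)q'$. Let $I$ index the inserted state and the sampled states that come from the component $q$, and let $\widehat q$ be their empirical distribution. Given $I$, these states are independent draws from $q$, and permuting them does not change the tangent $g$ in \eqref{eq:reward}. Hence
\[
\E\ip{R_h}{q\otimes\pi'}=\E\ip{g}{\widehat q\otimes\pi'}\ge\E f_h(\widehat q\otimes\pi')\ge f_h(q\otimes\pi')-\E b_{f_h}(|I|).
\]
A Chernoff bound gives $\Pr[|I|<m]\le e^{-\alpha(N-1)/8}\le\epsilon$, so $\E b_{f_h}(|I|)\le2\epsilon$.
\end{proof}

\paragraph{Linearization.} Let $q$ be $d_h^\star$ conditioned on $B_h$. Then $\TV(q,d_h^\star)\le\epsilon$ and $q\le2Cd_h^\beta$, so $p\ge\alpha q$. Also $\TV(p,d_h^{\pi_k})\le\epsilon$. Write $\E_k$ for expectation given the data before iteration $k$. Since $R_{k,h}$ takes values in $[-1,2]$, Lemma~\ref{lem:insert} with $\pi'=\pi_h^\star$ gives
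\[
F^\star-F(\mu^{\pi_k})\le\E_kX_k+10H\epsilon,\qquad X_k=\sum\nolimits_h\ip{R_{k,h}}{\mu_h^\star-\mu_h^{\pi_k}}.
\]

\paragraph{Regret Decomposition.} Let $e_{k,h}=P_hV_{k,h+1}-\widehat u_{k,h}$ for $h<H$. Telescoping $V_{k,h}$ along $\pi^\star$ and along $\pi_k$, as in \citet{shani}, gives
\[
X_k=\sum_{h\le H}\E_{s\sim d_h^\star}\ip{Q_{k,h}(s,\cdot)}{\pi_h^\star(\cdot\mid s)-\pi_{k,h}(\cdot\mid s)}+\sum_{h<H}\ip{e_{k,h}}{\mu_h^\star-\mu_h^{\pi_k}}.
\]
At each $(s,h)$, exponential weights has regret at most $\log|\cA|/\eta+\eta K(3H)^2/8$. The first term therefore averages to $\cO(H\epsilon)$ over $k$. By \eqref{eq:reg} and Lemma~\ref{lem:cover}, $\ip{|e_{k,h}|}{\mu_h^\pi}\le3H(\kappa+\zeta)=6\epsilon$ for every $\pi$. The second term is thus at most $12H\epsilon$.

\paragraph{Putting Everything Together.} Since $|X_k|\le3H$, Azuma's inequality gives $K^{-1}\sum_k(\E_kX_k-X_k)\le\cO(\epsilon)$. We allow failure probability $\delta/3$ each for this event, for the cover, and for all regressions together. Concavity of $F$ then shows that the uniform mixture is $\cO(H\epsilon)$-optimal. The pseudo-rewards use at most $KHN$ episodes, and no other step depends on $m$. \hfill$\square$

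\section{Conclusion}

The bias of the plug-in estimate governs the cost of CURL with function approximation. In linear MDPs it yields a polynomial-time algorithm for every Lipschitz concave utility, and for utilities of the state distribution it characterizes learnability. Several gaps remain. Our powers of $d$ and $H$ are large, the lower bound loses a factor $G/\epsilon$, and we do not bound regret. We also do not know whether Theorem~\ref{thm:general} can be made oracle-efficient or given the additive form of Theorem~\ref{thm:main}.

\appendix

\section{Objectives of CURL}\label{app:examples}

We verify Table~\ref{tab}. Throughout, $\mu=p\otimes\pi$ and $\widehat\mu=\hp_N\otimes\pi$.

\paragraph{Smooth Utilities.} Suppose $\|\nabla f(\mu)-\nabla f(\nu)\|_\infty\le L\|\mu-\nu\|_1$. Pass from $p$ to $\hp_N$ in $N$ steps, each replacing $p/N$ by $\delta_{s_i}/N$. Each increment has conditional mean zero and $\ell_1$ norm at most $2/N$, so it loses at most $2L/N^2$ in expectation. Hence $b_f(N)\le2L/N$.

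\paragraph{Max-Min Objectives and Adversarial Imitation.} Let $f(\mu)=\inf_{g\in\mathcal G}\{\ip{g}{\mu}+c_g\}$ with $\mathcal G\subseteq[0,1]^{\mathcal S\times\mathcal A}$. Imitation of an expert $\mu^{\mathrm E}$ is the case $c_g=-\ip{g}{\mu^{\mathrm E}}$. Then $G=1$ and $b_f(N)\le\sup_{p,\pi}\E\sup_g\ip{g}{\mu-\widehat\mu}$. By Jensen's inequality, sampling the actions as well only increases the right side. Standard maximal inequalities bound it by $\cO(\sqrt{\log M/N})$ if $|\mathcal G|=M$, and by $\cO(\sqrt{v/N})$ if $\mathcal G$ has pseudo-dimension $v$.

\paragraph{Wasserstein Imitation.} Let $\cS\subset[0,1]^k$ with $k\ge3$, and let $f(\mu)=-W_1(\mu_\cS,p^{\mathrm E})$. Then $G=\sqrt k$, and $b_f(N)\le\sup_p\E W_1(\hp_N,p)=\cO_k(N^{-1/k})$ \citep{dudley}.

\paragraph{Entropy and KL Imitation.} The entropy of $p\otimes\pi$ is the entropy of $p$ plus a term linear in $p$. For state or state-action entropy, the bias is therefore $\E\operatorname{KL}(\hp_N\|p)\le\E\chi^2(\hp_N\|p)\le|\cS|/N$.

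To satisfy Assumption~\ref{asm}, replace $-x\log x$ by $\min\{-x\log x,\,x\log(1/\tau)\}$, where $\tau$ is $\epsilon$ divided by the number of coordinates. This lowers the utility by at most $\epsilon/e$, and gives $G=1+\log(1/\tau)$ and $m(\epsilon)\le\lceil2|\cS|/\epsilon\rceil$. KL imitation adds a linear term, which leaves the bias unchanged and increases $G$ by $\log(1/\min\mu^{\mathrm E})$.

Conversely, for state entropy and uniform $p$, the truncated utility has bias at least $\log(|\cS|/N)-\epsilon$. Thus $m_f(14\ell\epsilon)\ge|\cS|e^{-15\ell\epsilon}$. For constant $\epsilon$ we have $\ell=\cO(\log\log|\cS|)$, and Theorem~\ref{thm:lower} gives $n\ge|\cS|/\operatorname{polylog}|\cS|$.

\section{Additional Related Work}\label{app:related}

\paragraph{Concave Utilities.} The reduction to a sequence of linear rewards goes back to \citet{hazan} and \citet{zahavy}, and the loop in Section~\ref{sec:general} has the same outline as that of \citet{lin}. It differs in how the pseudo-reward is obtained, since we never estimate an occupancy measure. \citet{li} allow nonsmooth objectives of a finite-dimensional embedding and use an optimistic planning oracle. \citet{huang} assume density features, which a linear MDP does not provide. \citet{mutti} study the gap between the utilities of empirical and expected occupancies, of which $b_f$ is a worst-case version.

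\paragraph{Origins of the Tools.} Predicting at a point after adding it to the sample, with an analysis by exchangeability, goes back at least to \citet{haussler}. Learning without uniform convergence is studied by \citet{shalev}, and the doubling penalties of Algorithm~\ref{alg:li} resemble the localization of \citet{feldman}. Finding a sample from a dominated distribution inside another sample is rejection sampling, used in a related way by \citet{haghtalab}. Conditioning on the next state rather than on its origin appears in \citet{du}. Testing points along the axes of an ellipsoid is a device of the shallow-cut method \citep{gls}. Lemma~\ref{lem:moment} combines moment matching with randomly placed atoms, as do \citet{niles} for Wasserstein estimation. Lemma~\ref{lem:cover} is an explore-or-exploit argument in the style of \citet{kearns}; related covers are built by \citet{mhammedi} and \citet{amortila}.

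\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

We use \citet[Theorem~3.1]{jin}: in a linear MDP with linear rewards in $[0,1]$, LSVI-UCB runs in polynomial time and has regret $\tO(\sqrt{d^3H^4n})$ over $n$ episodes with high probability. For $\|v\|\le1$, the rewards $(1+v_h^\top\phi)/2$ are linear after appending a constant feature. By Azuma's inequality over the initial states, the uniform mixture $\beta_v$ of the executed policies maximizes $v^\top\omega^\pi$ to within $\xi$ once $n=\tO(d^3H^4/\xi^2)$. Averaging features over $\tO(H/\xi^2)$ further episodes gives $\widehat\omega_v$ with
\[
\|\widehat\omega_v-\omega^{\beta_v}\|\le\xi,\qquad v^\top\widehat\omega_v\ge\max_\pi v^\top\omega^\pi-2\xi.
\]

If $\|x'\|>\sqrt H+1$, return $x'/\|x'\|$. Otherwise run the central-cut ellipsoid method on the unit ball of vectors $v$ for $\cO(D^2\log(H/\xi))$ rounds. A center outside the unit ball is separated from the ball. At any other center $v$, compute $\widehat\omega_v$. If $\widehat\omega_v=x'$, return $\beta_v$. If $v^\top(x'-\widehat\omega_v)\ge3\xi$, return $v$, which satisfies (b). Otherwise the halfspace $\{w:w^\top(x'-\widehat\omega_v)\ge3\xi\}$ excludes $v$, and we cut with it.

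Suppose all rounds finish and $x'$ has distance at least $4\xi$ from the convex hull of the computed vectors $\widehat\omega_v$. Then some unit vector $w$ has $w^\top(x'-\widehat\omega_v)\ge4\xi$ for all of them. Since $\|x'-\widehat\omega_v\|\le4\sqrt H$, the ball of radius $\xi/(8\sqrt H)$ around $7w/8$ survives every cut. This contradicts the decrease in volume. We can therefore compute a convex combination of the $\widehat\omega_v$ within $5\xi$ of $x'$, and the same combination of the $\beta_v$ satisfies (a). A union bound over the calls gives the stated confidence. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

\paragraph{Matching Moments.} Let $a=k/(4er)$, so that $1/m_0\le a$. By Markov's polynomial inequality, every polynomial $Q$ of degree at most $k$ satisfies
\[
|Q(1/m_0)-Q(0)|\le\frac{2k^2}{am_0}\max_{[0,a]}|Q|\le2\epsilon\max_{[0,a]}|Q|.
\]
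The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence a finitely supported signed measure $\tau$ on $[0,a]$ with $\|\tau\|_1\le2\epsilon$ has $\int Q\,d\tau=Q(1/m_0)-Q(0)$ for all such $Q$. Taking $Q=1$ shows that $\tau_+$ and $\tau_-$ have equal mass, at most $\epsilon$. The measures $\sigma^+=\delta_0+\tau_+$ and $\sigma^-=\delta_{1/m_0}+\tau_-$ have the same moments up to order $k$.

\paragraph{The Random Measures.} For a finitely supported nonnegative $\sigma$, define $\Xi_\sigma$ as follows. Start with $\sigma(\{0\})p$. For each $x>0$, add an independent Poisson number of atoms of mass $x$, with mean number $\sigma(\{x\})/x$, each placed at an independent draw from $p$. The expected mass of $\Xi_\sigma$ equals the mass of $\sigma$. Set $\Xi^+=p+\Xi_{\tau_+}$ and $\Xi^-=\Xi_{\delta_{1/m_0}}+\Xi_{\tau_-}$, with independent summands, and normalize the zero measure to $p$. The claims about $\Xi^+$ in (i) and (ii) follow at once.

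To generate $Y^\pm$, let each atom of mass $x$ emit a Poisson number of copies of its location, with mean $rx$. The part $\sigma^\pm(\{0\})p$ emits an independent Poisson process.

\paragraph{The Empirical Part.} Call an atom of $\Xi_{\delta_{1/m_0}}$ \emph{silent} if it emits nothing. By Poisson thinning, the silent atoms are independent of $Y^-$, and their number $Z$ is Poisson with mean $m_0e^{-r/m_0}\in[0.95m_0,m_0]$. Let $\hp$ be their empirical distribution, or a point mass at a fresh draw from $p$ if $Z=0$. This proves (iii).

By Chebyshev's inequality, $\Pr[Z<m_0/2]\le5/m_0\le\epsilon$, which proves (i). The rest of $\Xi^-$ has expected mass at most $\epsilon+r/m_0\le1.1\epsilon$. When $Z\ge m_0/2$, $\TV(p^-,\hp)$ is at most twice this mass, which proves (ii).

\paragraph{Indistinguishability.} The multiset $Y^\pm$ consists, for each $j\ge1$, of an independent Poisson number of draws from $p$, each repeated $j$ times. The mean number is
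\[
n_j^\pm=r\int e^{-rx}\frac{(rx)^{j-1}}{j!}\,d\sigma^\pm(x).
\]
The total variation distance is thus at most $\sum_j|n_j^+-n_j^-|$. Expand the exponential. Terms of degree $l\le k$ in $x$ cancel. For $l>k$, the moments differ by at most $2a^l$, and the absolute coefficients of $(rx)^l$ sum to $\sum_{j=1}^{l+1}\frac1{j!\,(l+1-j)!}\le\frac{2^l}{l!}$. Using $l!\ge(l/e)^l$,
\[
\sum_j|n_j^+-n_j^-|\le2r\sum_{l>k}\frac{(2ra)^l}{l!}\le2r\sum_{l>k}\Bigl(\frac k{2l}\Bigr)^l\le2r\,2^{-k}\le\epsilon.
\]
This proves (iv). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $\gamma=\zeta/(16H)$. We grow a list $\pi^1,\dots,\pi^t$, starting from any one policy. Let $\beta$ be its uniform mixture, $C=tHC_0/\gamma$, and $\Sigma_h=\sum_i\mu_h^{\pi^i}$. The definition of $B_h$ and coverability give
\begin{equation}\label{eq:outside}
\Sigma_h\bigl((\cS\setminus B_h)\times\cA\bigr)\le\gamma/H.
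\end{equation}
Let $\tau$ be the first step with $s_\tau\notin B_\tau$, or $\infty$ if there is none. Since $B_1=\cS$, we have $\tau>1$.

\paragraph{One Round.} For each $h<H$ and $u\in\cU_{\gamma/t}$, run fitted value iteration. Set $Q_h=u$ and $V_j=\max_aQ_j(\cdot,a)$. For $j<h$, let $Q_j$ estimate $P_jV_{j+1}$ as in \eqref{eq:reg}, with $\kappa=\gamma/H$. Each step $j$ has its own fresh dataset, shared by all pairs $(u,h)$. Thus every target $V_{j+1}$ is independent of the data used to fit it, and a union bound over pairs costs only $\log(H|\cU_{\gamma/t}|)$.

With further episodes, estimate every gain $\Delta(u,h)=\E_\rho V_1-\ip{u}{\Sigma_h}$ to within $\gamma$. If some estimate is at least $8\gamma$, append the corresponding greedy policy $\widehat\pi$, continued arbitrarily after step $h$. Otherwise stop.

For any policy and $j<h$, \eqref{eq:reg} and $V_{j+1}\ge0$ give
\[
\E_\pi[\one\{\tau>j\}V_j(s_j)]\ge\E_\pi[\one\{\tau>j+1\}V_{j+1}(s_{j+1})]-\kappa.
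\]
For the greedy policy, since $V_{j+1}\le1$, the left side is at most $\E_{\widehat\pi}[\one\{\tau>j+1\}V_{j+1}(s_{j+1})]+\Pr_{\widehat\pi}[\tau=j+1]+\kappa$. Summing over $j$,
\begin{equation}\label{eq:sandwich}
\max_\pi\E_\pi[\one\{\tau>h\}u(s_h,a_h)]-\gamma\le\E_\rho V_1\le\ip{u}{\mu_h^{\widehat\pi}}+\Pr\nolimits_{\widehat\pi}[\tau\le h]+\gamma.
\end{equation}

\paragraph{Correctness.} Suppose $\Pr_\pi[\tau=h+1]>16\gamma$ for some $\pi$ and $h<H$. Take $u$ in the net within $\gamma/t$ of $P_h\one_{\cS\setminus B_{h+1}}\in\cU$. Then \eqref{eq:sandwich} gives $\E_\rho V_1\ge14\gamma$, and \eqref{eq:outside} gives $\ip{u}{\Sigma_h}\le2\gamma$. The gain is at least $12\gamma$, so the procedure does not stop. On stopping, we therefore have $\Pr_\pi[\tau\le H]\le16H\gamma=\zeta$ for every $\pi$.

\paragraph{Termination.} For an appended policy, let $X=\sum_j\|(\mu_j^{\widehat\pi}-\Sigma_j)_+\|_1$. Then $\ip{u}{\mu_h^{\widehat\pi}-\Sigma_h}\le X$, and \eqref{eq:outside} gives $\Pr_{\widehat\pi}[\tau\le h]\le X+\gamma$. By \eqref{eq:sandwich}, $7\gamma\le\Delta(u,h)\le2X+2\gamma$, so $X\ge2\gamma$.

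Appending $\widehat\pi$ increases $\sum_j\sum_{s,a}\max_i\mu_j^{\pi^i}(s,a)$ by at least $X$, and this sum never exceeds $H|\cA|C_0$. Hence $t\le H|\cA|C_0/\gamma$ throughout. This bounds $C$ and the number of episodes, and a union bound over rounds completes the proof. \hfill$\square$

\end{document}
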